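\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\las}{\mathrm{las}}
\newcommand{\sof}{\mathrm{sof}}
\newcommand{\erg}{\mathrm{erg}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\inj}{\mathrm{inj}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathsf T}}

\title{Uniform convergence of the semidefinite programming hierarchy for spherical codes with fixed angles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spherical codes with inner products in a prescribed finite set are the independent sets of a topological packing graph. In each dimension the Lasserre hierarchy of de Laat and Vallentin converges to the size of a largest code. We ask whether one step of the hierarchy can serve all dimensions. For equiangular lines with any fixed angle we show that the convergence is uniform in the dimension. If the spectral radius order of the angle is finite, then a single step, rounded down, gives the exact maximum in every dimension. In general uniform convergence fails: For every $C$ there is a finite set of rational inner products for which every step exceeds the optimum by a factor $C$ in all sufficiently large dimensions. The reason is that spherical codes can distinguish finite actions of a free group from measure preserving ones, and the hierarchy cannot.
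\end{abstract}

\section{Introduction}

\subsection{Packing problems with fixed angles}

Several classical problems in discrete geometry come in families, with one instance for each dimension. Let $L \subset [-1,1)$ be finite. An \emph{$L$-code} is a set of unit vectors whose pairwise inner products lie in $L$. Following Delsarte, Goethals, and Seidel~\cite{DGS} one asks for the maximal size $N_L(n)$ of an $L$-code in $\R^n$. Examples include:

\begin{itemize}
\item[---] \emph{Equiangular lines:} $L = \{-\gamma,\gamma\}$ with $0<\gamma<1$. The \emph{spectral radius order} $k$ is the least number of vertices of a graph with spectral radius $\rho = (1-\gamma)/(2\gamma)$, and $k=\infty$ if there is no such graph. It is finite, for instance, when $1/\gamma$ is an odd integer. Jiang, Tidor, Yao, Zhang, and Zhao~\cite{JTYZZ}, building on \cite{Bukh,BDKS,JP}, proved that for large $n$
\begin{equation}\label{eq:lines}
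N_L(n) = \Big\lfloor \frac{k(n-1)}{k-1} \Big\rfloor \;\text{ if } k<\infty,
\qquad n \le N_L(n) \le n+o(n) \;\text{ if } k=\infty.
\end{equation}
\item[---] \emph{Two-distance sets:} $L$ consists of one positive and one negative number. The limit of $N_L(n)/n$ is studied in~\cite{JTYZZ2}.
\item[---] \emph{Uniacute codes:} one element of $L$ is positive and the others are negative~\cite{LSZ}. Here $N_L(n) = \Theta(n)$ by a theorem of Bukh~\cite{Bukh}.
\end{itemize}

\subsection{Lasserre's hierarchy for spherical codes}

Let $G(n,L)$ be the graph on $S^{n-1}$ in which distinct points are adjacent when their inner product is not in $L$. It is a compact topological packing graph in the sense of de Laat and Vallentin~\cite{LV}, who extended Lasserre's hierarchy~\cite{Lasserre} to such graphs. Let $I_t$ be the compact metrizable space of $L$-codes with at most $t$ points, and $I_{=1}$ the set of singletons. For a kernel $K$ on $I_t \times I_t$ put
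\[
A_tK(S) = \sum_{J,J' \in I_t : J \cup J' = S} K(J,J') \qquad (S \in I_{2t}).
\]
The \emph{$t$-th step} $\las_t(G(n,L))$ is the supremum of $\lambda(I_{=1})$ over the positive Radon measures $\lambda$ on $I_{2t}$ with $\lambda(\{\emptyset\})=1$ and $\int A_tK\,d\lambda \ge 0$ for all continuous positive definite kernels $K$. By~\cite{LV} the steps are nonincreasing, and
\begin{equation}\label{eq:finite}
\las_t(G(n,L)) = N_L(n) \quad\text{for } t \ge N_L(n).
\end{equation}

So the hierarchy solves each single instance. But the step in~\eqref{eq:finite} grows with $n$. To prove a statement like~\eqref{eq:lines} with the hierarchy one wants a step that works in all dimensions at once.

\subsection{Uniform convergence}

The aim of this paper is to decide whether such a step exists. In Section~\ref{sec:lines} we show that for equiangular lines it does.

\begin{theorem}\label{thm:lines}
Let $L = \{-\gamma,\gamma\}$ with $0<\gamma<1$.
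\begin{enumerate}
\item[(a)] For every $\epsilon>0$ there is a $t$ with $\las_t(G(n,L)) \le (1+\epsilon)N_L(n)$ for all $n$.
\item[(b)] If the spectral radius order is finite, then there is a $t$ with
\[
\lfloor \las_t(G(n,L)) \rfloor = N_L(n) \quad\text{for all } n.
\]
\end{enumerate}
\end{theorem}

In Section~\ref{sec:gap} we show that for uniacute codes no such step need exist, even if we allow an arbitrarily large constant factor.

\begin{theorem}\label{thm:gap}
For every $C>0$ there is a finite uniacute set $L$ of rational numbers such that
\[
\liminf_{n\to\infty} \frac{\las_t(G(n,L))}{N_L(n)} > C \quad\text{for every } t.
\]
\end{theorem}

Note that $L$ does not depend on $t$. Thus the limits $t \to \infty$ and $n\to\infty$ do not commute.

\subsection{Invariant random subgroups}

Theorem~\ref{thm:gap} comes from a connection with group actions. Let $F$ be a finitely generated free group and let $\Sub(F) \subset \{0,1\}^F$ be its compact space of subgroups. An \emph{invariant random subgroup} is a conjugation invariant Borel probability measure on $\Sub(F)$. A \emph{weight} is a locally constant function $\omega \colon \Sub(F) \to \{1,2,\ldots\}$. As in~\cite{BCLV} we consider its \emph{sofic} and \emph{ergodic} values
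\[
\sof(\omega) = \sup_\Omega \frac{1}{|\Omega|}\sum_{x \in \Omega} \omega(\Stab(x)),
\qquad
\erg(\omega) = \max_\nu \int \omega\, d\nu,
\]
where $\Omega$ runs over the finite $F$-sets and $\nu$ over the invariant random subgroups.

\begin{theorem}\label{thm:values}
For every weight $\omega$ there are a positive integer $T$ and a finite uniacute set $L$ of rational numbers such that
\begin{enumerate}
\item[(a)] $\lim_{n\to\infty} N_L(n)/n = T \,\sof(\omega)$,
\item[(b)] $\liminf_{n\to\infty} \las_t(G(n,L))/n \ge T \,\erg(\omega)$ for every $t$.
\end{enumerate}
\end{theorem}

The conjecture of Aldous and Lyons~\cite{AL} says that the two values always agree. It was disproved by Bowen, Chapman, Lubotzky, and Vidick~\cite{BCLV,BCV}. To derive Theorem~\ref{thm:gap} we only use that a counterexample exists.

We make no attempt to estimate the step in Theorem~\ref{thm:lines} or the size of $L$ in Theorem~\ref{thm:gap}. We also leave open whether Theorem~\ref{thm:values}(b) becomes an equality as $t \to \infty$.

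\subsection{Related results in the literature}

The closest earlier work is by de Laat, Machado, and de Muinck Keizer~\cite{LMM}. They obtained the first bounds from semidefinite programming that are asymptotic in the dimension, by showing that $\las_2$ grows at most linearly for five angles. They also found numerical evidence that $\las_3$ has smaller slopes. The table compares their slopes with those of Theorem~\ref{thm:lines}, which are optimal.

\begin{center}
\begin{tabular}{@{}lccccc@{}}
\toprule
$\gamma$ & $1/3$ & $1/5$ & $1/7$ & $1/9$ & $1/11$\\
\midrule
Second step \cite{LMM} & $2$ & $3$ & $4$ & $5$ & $6$\\
A fixed step, Theorem~\ref{thm:lines} & $2$ & $3/2$ & $4/3$ & $5/4$ & $6/5$\\
\bottomrule
\end{tabular}
\end{center}

On the negative side, Liao and Yu~\cite{LY} give two-distance problems, with angles depending on $n$, for which a three-point bound is off by a factor of order $\sqrt n$. In extremal graph theory the incompleteness of sums of squares arguments is due to Hatami and Norine~\cite{HN}.

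We use several known ideas. The proof of Theorem~\ref{thm:lines} starts from the switching theorem of \cite{BDKS,JTYZZ}, and Lemma~\ref{lem:ball} is a local substitute for the bound on eigenvalue multiplicities in~\cite{JTYZZ}. Splitting the Gram matrix of a uniacute code into a part of bounded rank and a sparse part, as in~\eqref{eq:vector} and Lemma~\ref{lem:clean}, follows \cite{JTYZZ2,LSZ}. Section~\ref{sec:lower} is in the spirit of the lower bounds of Grigoriev~\cite{Grigoriev} and Potechin~\cite{Potechin}, and it uses the observation from~\cite{RSST} that symmetric sums of squares need only boundedly many roots.

\section{Sums of squares on sets of codes}\label{sec:sos}

Fix $L$. In this section and the next all objects depend on $n$, and a \emph{constant} is a number that does not. A \emph{rooted code} is a pair $(a,X)$, where $X$ is an $L$-code and $a$ is a tuple of points of $X$ of constant, possibly zero, length. All functions are assumed to be Borel and bounded, with a bound that may depend on $n$.

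A \emph{polynomial} of degree at most $d$ is a function of rooted codes of the form
\[
p(a,X) = \sum_{J \subseteq X,\, |J| \le d} f(a,J).
\]
An example is $N = |X|$. Polynomials of constant degree are closed under sums, products, and summation of a root over $X$.

\begin{definition}
We write $p \succeq 0$ if $p$ is a finite sum of functions $\sum_{b \in X^l} q(a,b,X)^2$, where the $q$ are polynomials, and where $l$ and the degrees are bounded by a constant.
\end{definition}

This property is also preserved by sums, products, and summation of a root over $X$.

\begin{lemma}\label{lem:sos}
Let $U=U(n)$ be a number. If $U - N \succeq 0$ as a function without roots, then $\las_t(G(n,L)) \le U$ for some constant $t$.
\end{lemma}

\begin{proof}
Let $t$ be a large constant and let $\lambda$ be feasible. A polynomial $p$ without roots determines its coefficient function $f$ by M\"obius inversion. So if $p$ has degree at most $2t$ we may put $\lambda(p) = \int f\,d\lambda$. Then $\lambda(U-N) = U - \lambda(I_{=1})$, and it suffices to show $\lambda(\sum_b q(b,X)^2) \ge 0$.

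By adding the roots to $J$ we may assume that the coefficient $f(b,J)$ of $q$ vanishes unless $b \in J^l$ and $|J| \le t$. The coefficient function of $\sum_b q^2$ is then $A_tK$, where
\[
K(J,J') = \sum_{b \in (J\cap J')^l} f(b,J)f(b,J').
\]
The inequality $\int A_t(g \otimes g)\,d\lambda \ge 0$ holds for continuous $g$ and is preserved by bounded pointwise limits. So it holds for all bounded Borel functions $g$. For a cell $E$ of a finite Borel partition of $(S^{n-1})^l$ let $g_E(J) = \sum_{b \in J^l \cap E} f(b,J)$. As the mesh tends to zero, $\sum_E g_E \otimes g_E$ converges boundedly and pointwise to $K$. Hence $\int A_tK\,d\lambda \ge 0$.
\end{proof}

We call a function $p$ \emph{local} if every rooted code $(a,X)$ has a subset $X_0$, containing the roots and of at most constant size, such that $p(a,X') = p(a,X'\cap X_0)$ for all $X' \subseteq X$ containing the roots.

\begin{lemma}\label{lem:local}
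A local function $p$ is a polynomial of constant degree. If it is nonnegative, then $p \succeq 0$.
\end{lemma}

\begin{proof}
By M\"obius inversion $p$ has the coefficients $f(a,J) = \sum (-1)^{|J\setminus X'|}p(a,X')$, where the sum is over the sets $X' \subseteq J$ containing the roots. If $J$ has a point outside the set $X_0$ belonging to $(a,J)$, the terms cancel in pairs. For the second claim apply the first to $\sqrt p$.
\end{proof}

\begin{lemma}\label{lem:cancel}
Let $j,s$ be constants and $g(N) = N^j \cdot N(N-1)\cdots(N-s+1)$. If $U \ge s$ and $g(N)(U-N) \succeq 0$, then $U-N \succeq 0$.
\end{lemma}

\begin{proof}
Write $g(N) = \prod_i (N-c_i)$ with the factors in the order displayed. Each initial product counts tuples of points of $X$ with some entries required to be distinct, so it is $\succeq 0$. Telescoping gives
\[
g(U)(U-N) = g(N)(U-N) + (U-N)^2 \sum_l \prod_{i<l}(N-c_i)\prod_{i>l}(U-c_i) \succeq 0,
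\]
and $g(U)>0$.
\end{proof}

\section{Equiangular lines; Proof of Theorem~\ref{thm:lines}}\label{sec:lines}

Let $L=\{-\gamma,\gamma\}$. The letter $M$ denotes constants, which may change from line to line.

\subsection{A graph of bounded degree}

By \cite[Theorem 2.1]{JTYZZ} there is a constant $\Delta$ with the following property: After replacing some vectors of an $L$-code by their negatives, every vector has negative inner product with at most $\Delta$ others. We first show that these signs can be read off from a few roots.

Choose $s$ with $(s-2\Delta-2)\gamma^2 > 2\Delta+2$. Until the last step of the proof all functions have roots $a=(a_1,\ldots,a_s)$ and are understood to vanish unless these are distinct. Put
\[
\sigma(x) = \operatorname{sign} \sum_{i=1}^s (x\cdot a_i)(a_i \cdot a_1).
\]
Let $\sigma'$ be signs as in the switching theorem, normalized by $\sigma'(a_1)=1$. After multiplication by $\sigma'(x)$, all but at most $2\Delta+2$ terms of the sum equal $\gamma^2$, and the others are at least $-1$. So $\sigma=\sigma'$ on $X$.

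Let $z_x = \sigma(x)x/\sqrt{2\gamma}$, and let $H$ be the graph on $X$ joining $x$ and $y$ when $z_x\cdot z_y<0$. It has maximum degree at most $\Delta$. If $A$ is its adjacency matrix, the Gram matrix of the $z_x$ is
\begin{equation}\label{eq:gram}
Y + \tfrac12 \one\one\tp, \quad\text{where}\quad Y = \rho I - A.
\end{equation}
Since $\sigma(x)$ depends only on $a$ and $x$, passing to a subcode containing $a$ replaces $H$ by an induced subgraph. Therefore every function determined by balls of constant radius in $H$ around some further roots is local.

\subsection{Local inequalities}

We write $B_r(o)$ for the ball of radius $r$ around a vertex $o$, and also for the subgraph it induces. Let $\psi_m(u) = ((u+\rho)/(2\rho))^m$.

\begin{lemma}\label{lem:ball}
For every $r$ there is an $m$ such that in every graph of maximum degree at most $\Delta$,
\[
\sum_{x \in B_r(o)} (\psi_m(A)^2)_{xx} \le 2
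\]
whenever $B_{r+m}(o)$ has spectral radius at most $\rho$.
\end{lemma}

\begin{proof}
Suppose there is a counterexample for every $m$. The sum can be computed inside $B_{r+m}(o)$, whose spectrum lies in $[-\rho,\rho]$. So it does not decrease when $\psi_m$ is replaced by $\psi_j$ with $j \le m$. Pass to a subsequence in which the rooted balls of every radius stabilize. The limit is a connected graph whose adjacency operator $A$ on $\ell^2$ has norm at most $\rho$, and in which the sum exceeds $2$ for every $\psi_j$.

As $j \to \infty$, the operator $\psi_j(A)^2$ converges strongly to the projection onto $\ker(A-\rho)$. This space therefore has dimension at least $2$, and contains some $f \neq 0$ with $f(o)=0$. The function $|f|$ also maximizes the Rayleigh quotient, so it is an eigenvector. By connectivity it vanishes nowhere, a contradiction.
\end{proof}

If $k<\infty$ let $r=2k+1$. Otherwise let $r \ge 3$ be any constant. Take $m$ from Lemma~\ref{lem:ball}. A component of $H$ is \emph{small} if it has at most $r$ vertices and \emph{large} otherwise. It is \emph{critical} if it is small and has spectral radius $\rho$. A vertex $o$ is \emph{heavy} if $B_{r+m}(o)$ has spectral radius greater than $\rho$. Let $Z$ be the number of critical components, $N'$ the number of vertices in large components, and $h$ the number of heavy vertices. Each of these is a sum of local functions over the vertices.

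Two heavy vertices have distance at most $2(r+m)+1$. Otherwise a combination of the Perron vectors of their balls is orthogonal to $\one$ and makes~\eqref{eq:gram} negative. Moreover, a vertex that is heavy in a subcode is heavy in $X$. So $h$ is at most a constant, and it is itself local: take for $X_0$ the roots together with the balls of radius $r+m$ around the heavy vertices. Hence
\begin{equation}\label{eq:heavy}
h \preceq M.
\end{equation}

We define an approximate inverse $C$ of $Y$, block diagonal along the components. On a small component it is the Moore--Penrose inverse of $Y$. On a large component it is the polynomial $(1-\psi_m(u))/(\rho-u)$ evaluated at $A$, so that $I-CY=\psi_m(A)$ there. The entries of $C$ are local, are bounded by a constant, and vanish beyond a constant distance in $H$. Put
\[
\varphi(x) = ((I-CY)^2)_{xx} \ge 0, \qquad \Phi = \sum_{x\in X} \varphi(x) = N - 2\tr(CY) + \tr(CYCY).
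\]

We claim that
\begin{equation}\label{eq:Phi}
\Phi \preceq Z + \frac2r N' + Mh.
\end{equation}
A small component contributes the nullity of its block of $Y$ to $\Phi$. If its spectral radius is at most $\rho$, this is its contribution to $Z$. Otherwise all its vertices are heavy. So for small components the difference of the two sides, spread evenly over each component, is a sum of nonnegative local functions. For the vertices of large components Lemmas~\ref{lem:local} and~\ref{lem:ball} give
\[
r\sum_x \varphi(x) \preceq \sum_x |B_r(x)|\varphi(x) = \sum_o \sum_{x\in B_r(o)} \varphi(x) \preceq 2N' + Mh.
\]
This proves~\eqref{eq:Phi}. If $k=\infty$, then $Z=0$. If $k<\infty$, then critical components have at least $k$ vertices, and so
\begin{equation}\label{eq:Z}
Z + \frac2r N' \preceq \frac Nk.
\end{equation}

\subsection{Two inequalities involving the dimension}

\begin{lemma}\label{lem:rank}
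$N^4(n+M-N+\Phi) \succeq 0$.
\end{lemma}

\begin{proof}
Let $\bar z$ be the mean of the $z_x$ and $S = \sum_{x,y} C_{xy}(z_x-\bar z)(z_y - \bar z)\tp$. The entries of $N^2S$ are polynomials of constant degree, so $N^4\|I-S\|^2 \succeq 0$ for the Frobenius norm. With $\Pi = I - \one\one\tp/N$, the vectors $z_x-\bar z$ have Gram matrix $\Pi Y\Pi$. Hence
\[
\|I-S\|^2 = n - 2\tr(C\Pi Y\Pi) + \tr(C\Pi Y\Pi C\Pi Y\Pi).
\]
Expand each $\Pi$. The terms without $\one\one\tp$ add up to $n-N+\Phi$. Every other term is a constant times a product of at most four factors $\one\tp W\one/N$, with $W$ a word of length at most four in $C$ and $Y$. The row sums of $W$ are local and bounded by a constant, so $-MN \preceq \one\tp W\one \preceq MN$. Two-sided bounds $-P \preceq p \preceq P$ can be multiplied, since
\[
2(PP' \mp pp') = (P-p)(P'\pm p') + (P+p)(P' \mp p').
\]
So after multiplication by $N^4$ the other terms add up to something $\preceq MN^4$.
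\end{proof}

\begin{lemma}\label{lem:critical}
If $k<\infty$ and $U = k(n-1)/(k-1)$, then $Z(U-N) \succeq 0$.
\end{lemma}

\begin{proof}
Add a root $b$. Let $\zeta(b)$ be the reciprocal of the size of the component of $b$ if this component is critical, and zero otherwise. So $Z = \sum_b \zeta(b)$.

Suppose $\zeta(b)>0$. Let $w$ be the Perron vector of the component, with $\one\tp w=1$, and let $v = \sum_x w_xz_x$. The coordinates of $v$ are local. From $Yw=0$ and~\eqref{eq:gram} we get $v\cdot v=1/2$ and $v \cdot z_x = 1/2$ for all $x \in X$. So the vectors $z_x-v$ are orthogonal to $v$ and have Gram matrix $Y$. In particular $Y$ is positive semidefinite and $h=0$. For $S = \sum_{x,y} C_{xy}(z_x-v)(z_y-v)\tp$ we find
\[
\|I-2vv\tp - S\|^2 = n-1-N+\Phi.
\]
Thus $\zeta(b)(n-1-N+\Phi) \succeq 0$. Since $\zeta(b)h=0$, the inequalities \eqref{eq:Phi} and~\eqref{eq:Z} give $\zeta(b)(N/k-\Phi) \succeq 0$. Add the two and sum over $b$.
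\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lines}]
By~\eqref{eq:finite} it suffices to treat large $n$. Write $p \trianglerighteq 0$ if $N^jp \succeq 0$ for some constant $j$. This is preserved by sums and products. If $U' \ge s$ is a number with $U'-N \trianglerighteq 0$, then summing over $a$ and applying Lemmas~\ref{lem:cancel} and~\ref{lem:sos} gives $\las_t(G(n,L)) \le U'$ for a constant $t$.

Lemma~\ref{lem:rank}, \eqref{eq:heavy}, and~\eqref{eq:Phi} yield
\begin{equation}\label{eq:main}
n+M-N+Z+\frac2r N' \trianglerighteq 0.
\end{equation}
Let $c=1-2/r$. If $k=\infty$, we may take $U'=(n+M)/c$. Since $r$ is arbitrary and $N_L(n) \ge n$, this proves (a) in that case.

Now let $k<\infty$. Then $k \ge 2$ and $c>1-1/k \ge 1/k$. Put $f=U-N$ and $g = (Z+cf)/U$. There is a constant $0<\beta<1$ such that for large $n$
\[
f+M \trianglerighteq 0, \qquad g-\beta \trianglerighteq 0, \qquad 1-g \trianglerighteq 0, \qquad gf \trianglerighteq 0.
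\]
The first follows from \eqref{eq:main} and~\eqref{eq:Z}. For the second, \eqref{eq:main} gives $Z+cf \trianglerighteq cU-n-M$, and $cU/n$ has a limit greater than $1$. The third follows from $Z \preceq cN$, and the fourth from Lemma~\ref{lem:critical}. So for every constant $j$,
\[
f + M(1-\beta)^j = gf\sum_{i=0}^{j-1}(1-g)^i + (f+M)(1-g)^j + M\big((1-\beta)^j-(1-g)^j\big) \trianglerighteq 0,
\]
where in the last term we factor out $g-\beta$. Choose $j$ with $M(1-\beta)^j \le 1/k$. Then $\las_t(G(n,L)) \le U+1/k < \lfloor U \rfloor+1$, because $(k-1)U$ is an integer. By~\eqref{eq:lines} this proves (b), and also (a).
\end{proof}

\section{From group actions to spherical codes}\label{sec:construction}

In this section we construct $T$ and $L$ for Theorem~\ref{thm:values}.

\subsection{Configurations of blocks}

We add a generator $s_0$ to $F$, and let $\omega$ depend only on the intersection of a subgroup with the old group. An action of the old group on $\Omega$ gives an action on $\Omega\times\{0,1\}$ in which $s_0$ swaps the two copies. So the values of $\omega$ are unchanged, and we lose nothing by using actions in which $s_0$ has no fixed point.

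Let $B_R \subset F$ be the set of elements of length at most $R$, where $R\ge1$ is such that $\omega(H)$ depends only on $H \cap B_R$. Let $P=|B_{4R}|$ and $[P]=\{1,\ldots,P\}$.

A \emph{kind} is a map $q \colon B_R \to [P]$ of the form $q(g)=gi$, for some action of $F$ on $[P]$ and some point $i$ not fixed by $s_0$. We put $P_q = q(B_R)$ and $\omega(q) = \omega(\Stab(i))$. Note that $|P_q| \ge 2$. Two kinds $q,q'$ are \emph{compatible} if they arise from a common action, $q(1) \ne q'(1)$, and $P_q \cap P_{q'} \neq \emptyset$.

\begin{definition}
A \emph{block} on a set $\Omega$ of \emph{sites} is a pair $(q,f)$ of a kind and an injection $f\colon P_q \to \Omega$. Its \emph{center} is $f(q(1))$ and its \emph{weight} is $\omega(q)$. A \emph{configuration} on $\Omega$ is a set of blocks such that any two of them, $(q,f)$ and $(q',f')$, either have disjoint images, or have compatible kinds and satisfy $f(i)=f'(j) \Leftrightarrow i=j$ for all $i\in P_q$, $j \in P_{q'}$.
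\end{definition}

The blocks of a configuration have distinct centers, and a site lies in at most one block of each kind.

\begin{lemma}\label{lem:blocks}
\begin{enumerate}
\item[(i)] For every configuration on a finite set $\Omega$ there is an action of $F$ on $\Omega$ such that a block with center $x$ has weight $\omega(\Stab(x))$.
\item[(ii)] For every Borel action of $F$ on a standard Borel space $\Omega$ in which $s_0$ has no fixed point, there is a Borel configuration in which every $x$ is the center of a block with image $B_Rx$ and weight $\omega(\Stab(x))$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let a generator $s$ send $f(q(g))$ to $f(q(sg))$, for every block $(q,f)$ and all $g$ with $g,sg \in B_R$. The kinds of two blocks that meet come from a common action, so this partial map is well defined and injective. Extend it to a permutation. Then $g f(q(1)) = f(q(g))$ for $g \in B_R$, by induction on the length of $g$, and this determines $\Stab(f(q(1))) \cap B_R$.

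(ii) A Borel graph of maximum degree less than $P$ has a Borel proper coloring with $P$ colors~\cite{KST}. So there is a Borel map $c\colon\Omega\to[P]$ with $c(gx) \ne c(x)$ whenever $g \in B_{4R}$ and $gx \neq x$. If $B_Rx$ and $B_Ry$ meet, then $c$ is injective on their union. We can transport the partial action on this union to $[P]$ and extend it. Hence the maps $q_x(g)=c(gx)$ are kinds, and together with the inverses of the restrictions of $c$ to the sets $B_Rx$ they form a configuration.
\end{proof}

\subsection{Generic rational vectors}

For each kind $q$ let $S_q$ be the unit sphere of $\R^{P_q} \subseteq \R^P$. Choose a point of $S_q$ close to the basis vector $e_{q(1)}$ whose coordinates in $P_q$ are positive. There are $\delta>0$, with $1/\delta$ an integer greater than $4$, and neighborhoods $U_q \subset S_q$ of these points such that for $x \in U_q$ and $x' \in U_{q'}$
\begin{equation}\label{eq:near}
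|x-x'| < \delta/2 \;\text{ if } q=q', \qquad \delta < x\cdot x' < 1/4 \;\text{ if $q,q'$ are compatible}.
\end{equation}
Put
\[
W = \sum_q \omega(q), \qquad \kappa = 2P+\delta^{-2}+4, \qquad D = 8W\delta^{-2}, \qquad r = D+8W(D+1).
\]
Let $T$ be large enough, in terms of $P$ and $r$, for the proofs of Lemmas~\ref{lem:tame} and~\ref{lem:two}. For each kind $q$ we introduce $T\omega(q)$ \emph{types} of kind $q$, so there are $m=TW$ types in total. Two distinct types are \emph{linked} if their kinds are equal or compatible.

Let $\mathbb S$ be the manifold of families $(x_\tau)$, indexed by the types, with $x_\tau \in S_q$ when $\tau$ has kind $q$. Consider the finitely many determinants of order at most $r+2P+1$ whose entries are among the functions $0$, $\pm1$, and $\pm x_\tau\cdot x_\sigma$ with $\tau \ne \sigma$. A point of $\mathbb S$ is \emph{generic} if each of these determinants that vanishes there vanishes on all of $\mathbb S$. Since $\mathbb S$ is a connected real analytic manifold, the generic points form a dense open set.

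The points $(1-|z|^2,2z)/(1+|z|^2)$, where the coordinates of $z$ are fractions with even numerator and odd denominator, are dense in a sphere. So we can choose a generic point $(a_\tau)$ with rational coordinates such that, for $\tau$ of kind $q$,
\begin{equation}\label{eq:mod2}
a_\tau \in U_q \quad\text{and}\quad a_\tau \equiv e_{q(1)} \pmod 2
\end{equation}
in the ring of fractions with odd denominator. By genericity $a_\tau\cdot a_\sigma \ne 1$ for $\tau\neq\sigma$, and any $|P_q|$ of the vectors $a_\tau$ of kind $q$ form a basis of $\R^{P_q}$.

\subsection{The set of inner products}

For the unordered pairs of distinct types choose distinct rational numbers $b_{\tau\sigma}$ in the interval $(-\frac1{2m},-\frac1{3m})$. Choose a rational $0<\eta<1/(12m)$ such that any two of them differ by more than $\eta+2\sqrt{2\eta}$. Define
\[
L = \{1-\eta\} \cup \{b_{\tau\sigma} : \tau \ne \sigma\} \cup \{b_{\tau\sigma} + \eta\, a_\tau\cdot a_\sigma : \tau,\sigma \text{ linked}\}.
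\]
All elements other than $1-\eta$ are less than $-1/(4m)$.

By diagonal dominance there are $u_\tau \in \R^m$ with $|u_\tau|^2 = 1-\eta$ and $u_\tau\cdot u_\sigma = b_{\tau\sigma}$. To a block $(q,f)$ on $[n]$ we assign the $T\omega(q)$ unit vectors
\begin{equation}\label{eq:vector}
\Big(u_\tau,\; \sqrt\eta \sum_{i \in P_q} a_\tau(i)\, e_{f(i)}\Big) \in \R^{m+n}, \qquad \tau \text{ of kind } q.
\end{equation}
For a configuration $\X$ these vectors form an $L$-code, which we denote by $\mathrm{code}(\X)$. Its size is $T$ times the total weight of $\X$. Applying Lemma~\ref{lem:blocks}(ii) to disjoint copies of a finite $F$-set gives
\begin{equation}\label{eq:easy}
\liminf_{n\to\infty} N_L(n)/n \ge T\,\sof(\omega).
\end{equation}

\section{The independence number; Proof of Theorem~\ref{thm:values}(a)}\label{sec:upper}

We now show that no $L$-code does asymptotically better than those of the form~\eqref{eq:vector}.

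\subsection{Admissible matrices}

A symmetric matrix $Y$ with unit diagonal, indexed by a finite set $V$, is \emph{admissible} if
\begin{enumerate}
\item[(A)] every off-diagonal entry is $0$ or $\pm a_\tau\cdot a_\sigma$ for linked types $\tau,\sigma$,
\item[(B)] $V$ has a partition into at most $4m$ classes, within which the off-diagonal entries vanish,
\item[(C)] all principal submatrices of order at most $\kappa$ are positive semidefinite.
\end{enumerate}

\begin{lemma}\label{lem:clean}
Every $L$-code in $\R^n$ has a subset $V$, omitting $O(1)$ points, which indexes an admissible matrix of rank at most $n+4m$. The implied constant does not depend on $n$.
\end{lemma}

\begin{proof}
Points with inner product $1-\eta$ have distance $\sqrt{2\eta}$. Since $1-4\eta>0$, having positive inner product is an equivalence relation on the code. It has at most $4m$ classes, because the sum of $4m+1$ representatives would have negative squared norm. The inner products between two given classes differ by at most $2\sqrt{2\eta}$. So either they are all equal, or they take the two values $b_{\tau\sigma}$ and $b_{\tau\sigma}+\eta\, a_\tau\cdot a_\sigma$ for one linked pair.

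Consider two classes of the second sort, and let $d>2/(\eta\delta^2)$ be an integer. A point $x$ of one class cannot take both values $d$ times on the other class. Otherwise we get $d$ pairwise orthogonal differences $y-y'$ of squared norm $2\eta$ with $|x\cdot(y-y')|>\eta\delta$, contradicting Bessel's inequality. So we can assign to each point of the two classes a \emph{rare} value, which it takes at most $d$ times.

It is impossible that $2d+1$ points of one class have one rare value while $2d+1$ points of the other class have the other, as we see by counting the $(2d+1)^2$ pairs. Delete all classes with at most $4d$ points. For each pair of remaining classes one value is then rare for all but at most $4d$ of their points, and we delete the exceptions.

Let $B_{xy}$ be $1-\eta$ if $x$ and $y$ lie in the same class. Otherwise let it be the value that is not rare, or the only value, for their classes. The matrix $Y_{xy} = (x\cdot y-B_{xy})/\eta$ has unit diagonal, satisfies (A) and (B), and has $O(1)$ nonzero entries in each row. Its rank is at most $n+4m$. It is positive semidefinite on the vectors summing to zero on each class, a subspace of codimension at most $4m$.

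As long as (C) fails, delete an offending set together with all indices joined to it by a nonzero entry. The offending sets are mutually orthogonal for $Y$ and each supports a negative vector. So this stops after at most $4m$ rounds.
\end{proof}

Together with~\eqref{eq:easy}, the following proposition proves Theorem~\ref{thm:values}(a).

\begin{proposition}\label{prop:rank}
Every admissible matrix satisfies $|V| \le T\,\sof(\omega)\operatorname{rank} Y$.
\end{proposition}

\subsection{Bundles}

We view $V$ as a spanning set of the space $E=\R^V/\ker Y$, on which $Y$ induces a nondegenerate, possibly indefinite, bilinear form. By (C), a combination $w$ of fewer than $\kappa$ elements of $V$ with $w\cdot w=0$ is orthogonal to every element of $V$. Hence for such combinations
\begin{equation}\label{eq:null}
w\cdot w=0 \quad\text{implies}\quad w=0.
\end{equation}

By~\eqref{eq:near}, a nonzero entry has absolute value either in $(\delta,1/4)$ or greater than $1-\delta^2/8$. By (C) and the triangle inequality, the second alternative defines an equivalence relation. We call its classes \emph{bundles}. Replacing elements of $V$ by their negatives preserves admissibility, so we may assume that all entries within a bundle are positive. Two elements of a bundle then have distance less than $\delta/2$. By (C) again, the entries between two bundles are either all zero or all nonzero. In the latter case we call the bundles \emph{adjacent}.

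A bundle has at most $4m$ elements by (B). Call it \emph{big} if it has at least $T/2$. By (C) and Bessel's inequality, a row of $Y$ has at most $\delta^{-2}$ nonzero entries in each class. So every bundle is adjacent to at most $4m\delta^{-2}/(T/2) = D$ big bundles. A big bundle is \emph{tame} if its principal submatrix has rank at most $r$, and \emph{wild} otherwise.

\begin{lemma}\label{lem:tame}
Every tame bundle has the form $\{\iota a_\tau : \tau \in \Theta\}$, where $\Theta$ is a set of types of one kind $q$ and $\iota\colon\R^{P_q}\to E$ is a linear map preserving inner products.
\end{lemma}

\begin{proof}
Give each pair $u,v$ in the bundle a \emph{label} $\{\tau,\sigma\}$, consisting of two distinct types of the same kind, with $Y_{uv} = a_\tau\cdot a_\sigma$. Let $V_0$ index a nonsingular principal submatrix whose order is the rank of the bundle. For $u$ outside $V_0$ let $\Lambda(u)$ be a list, padded to length $r(r+1)$, of the types in the labels of pairs in $V_0\cup\{u\}$.

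For distinct $u,v$ outside $V_0$ the minor with rows $V_0\cup\{u\}$ and columns $V_0\cup\{v\}$ vanishes. By genericity it vanishes identically on $\mathbb S$. If a type $\tau$ in the label of $u,v$ occurred in neither $\Lambda(u)$ nor $\Lambda(v)$, then replacing $a_\tau$ by $-a_\tau$ would change only the entry $Y_{uv}$. This is impossible, since its cofactor is nonzero. So both types occur in these lists.

Order the bundle, and color each pair $u<v$ by the positions of its two types in the concatenation of $\Lambda(u)$ and $\Lambda(v)$. As $T$ is large, Ramsey's theorem gives a monochromatic set $V_1$ of size $r+4P+1$. So there are types $\tau(u),\sigma(u)$ for $u \in V_1$ such that one of the expressions
\[
a_{\tau(u)}\cdot a_{\sigma(u)}, \qquad a_{\tau(v)}\cdot a_{\sigma(v)}, \qquad a_{\tau(u)}\cdot a_{\sigma(v)}
\]
gives the label and the entry $Y_{uv}$ for all $u<v$ in $V_1$. This expression defines a matrix on $V_1\times V_1$ of rank at most $P$. Its difference with the submatrix of $Y$ is triangular of rank at most $r+P$, so has at most $r+P$ nonzero diagonal entries. Hence $\tau(u)=\sigma(u)$ for at least $3P+1$ elements $u$. This rules out the first two expressions. We have found a set $\Theta_0$ of $3P+1$ types of one kind $q$, and elements $v_\tau$ of the bundle, with $v_\tau\cdot v_\sigma = a_\tau\cdot a_\sigma$ for $\tau,\sigma\in\Theta_0$.

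Choose a basis $(a_{\tau_i})$ of $\R^{P_q}$ with $\tau_i \in \Theta_0$, and define $\iota a_{\tau_i} = v_{\tau_i}$. By~\eqref{eq:null} we have $\iota a_\tau=v_\tau$ for all $\tau\in\Theta_0$. Let $v$ be any other element of the bundle. Choose $\tau\in\Theta_0$ different from the $\tau_i$ and from the types in the labels of the pairs $v_{\tau_i},v$. Let $\{\sigma,\sigma'\}$ be the label of $v_\tau,v$. Put $\Gamma = (a_{\tau_i}\cdot a_{\tau_j})_{i,j}$, $g(x) = (x\cdot a_{\tau_i})_i$, and $y = (v_{\tau_i}\cdot v)_i$. For $x \in \R^{P_q}$ and a number $e$ we have
\[
\det\begin{pmatrix}\Gamma & y\\ g(x)\tp & e\end{pmatrix} = (e - \iota x\cdot v)\det\Gamma .
\]
This vanishes for $x=a_\tau$ and $e=a_\sigma\cdot a_{\sigma'}$. By genericity, the equation $\iota a_\tau\cdot v = a_\sigma\cdot a_{\sigma'}$ therefore remains true when $a_\tau$ is replaced by any $x\in S_q$. The left side is odd in $x$ and not identically zero. So $\tau$ belongs to the label, say $\tau=\sigma'$, and $\sigma$ has kind $q$. Taking $x=a_\sigma$ gives $\iota a_\sigma\cdot v=1$, and $v=\iota a_\sigma$ by~\eqref{eq:null}.
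\end{proof}

\begin{lemma}\label{lem:two}
Let $(q,\Theta,\iota)$ and $(q',\Theta',\iota')$ describe distinct tame bundles. There is an $\epsilon\in\{0,\pm1\}$ with $\iota x\cdot\iota'x' = \epsilon\, x\cdot x'$ for all $x \in \R^{P_q}$, $x' \in \R^{P_{q'}}$. If $\epsilon\ne0$, then $q$ and $q'$ are compatible.
\end{lemma}

\begin{proof}
If the bundles are not adjacent we take $\epsilon=0$. Otherwise write each entry between them as $\pm a_\sigma\cdot a_{\sigma'}$ with types of compatible kinds. Choose bases $(a_{\tau_i})$ and $(a_{\tau'_j})$ with types in $\Theta$ and $\Theta'$, and define $\Gamma,g$ and $\Gamma',g'$ as in the previous proof. Let $Q = (\iota a_{\tau_i}\cdot\iota'a_{\tau'_j})_{i,j}$. Then
\[
\det\begin{pmatrix}\Gamma & -Q & 0\\ 0 & \Gamma' & g'(x')\\ g(x)\tp & 0 & e\end{pmatrix}
= (e-\iota x\cdot\iota'x')\det\Gamma\det\Gamma'.
\]
The bases and the entries of $Q$ involve at most $2P+2P^2$ types. As $T$ is large, we can choose distinct $\tau\in\Theta$ and $\tau'\in\Theta'$ avoiding these. By genericity, the equation $\iota a_\tau\cdot\iota'a_{\tau'} = \pm a_\sigma\cdot a_{\sigma'}$ remains true when $a_\tau$ and $a_{\tau'}$ are replaced by any $x\in S_q$ and $x'\in S_{q'}$. The left side is odd in each of them and not identically zero. Hence $\{\sigma,\sigma'\}=\{\tau,\tau'\}$, and both claims follow.
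\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Let $n_0=\operatorname{rank}Y$ and let $n_1$ be the number of tame bundles. By~\eqref{eq:mod2}, entries between different bundles vanish modulo $2$. So any choice of representatives from distinct bundles gives a nonsingular submatrix. In particular at most $n_0-n_1$ bundles are not big, and they contain at most $(T/2)(n_0-n_1)$ elements.

If there are $n_2$ wild bundles, we can choose $l\ge n_2/(D+1)$ pairwise nonadjacent ones. Together with one representative of each tame bundle not adjacent to them, they give a block diagonal submatrix of rank at least $rl+n_1-Dl$. So
\[
n_2 \le \frac{D+1}{r-D}(n_0-n_1) = \frac{n_0-n_1}{8W},
\]
and the wild bundles contain at most $4mn_2 \le (T/2)(n_0-n_1)$ elements.

Consider the vectors $\iota e_i$, $i \in P_q$, for all tame bundles. They have squared norm $1$. By Lemma~\ref{lem:two} and~\eqref{eq:null}, any two of them are orthogonal or equal up to sign. So they span at most $n_0$ distinct lines. Take these lines as sites, and add unused sites until there are $n_0$. By Lemma~\ref{lem:two} the maps $i\mapsto\R\,\iota e_i$ form a configuration of $n_1$ blocks. A tame bundle of kind $q$ has at most $T\omega(q)$ elements. Since $\omega\ge1$, Lemma~\ref{lem:blocks}(i) gives
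\[
|V| \le T\Big(\sum_{\text{blocks}} \omega(q) + n_0-n_1\Big) \le T\,\sof(\omega)\,n_0. \qedhere
\]
\end{proof}

\section{Feasible solutions of the hierarchy; Proof of Theorem~\ref{thm:values}(b)}\label{sec:lower}

Every invariant random subgroup is the distribution of the stabilizer in a measure preserving Borel action on a standard probability space~\cite{AGV}. Choose such an action on $(\Omega,\mu)$ attaining $\erg(\omega)$, with $s_0$ acting without fixed points. Let $\X_\infty$ be the configuration from Lemma~\ref{lem:blocks}(ii). We will count in $\X_\infty$ as if it had $n$ sites.

\subsection{Statistics}

The \emph{$j$-ball} around a site $x$ consists of $x$ and the blocks that can be reached from $x$ by a chain of at most $j$ successively intersecting blocks. For each $j$ there are finitely many isomorphism types of rooted $j$-balls. A \emph{statistic} is a function on the finite configurations, with any number of sites, of the form
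\[
s(\X) = \sum_{x \text{ site}} \varphi(x,\X),
\]
where for some $j$ the value $\varphi(x,\X)$ depends only on the isomorphism type of the $j$-ball around $x$. The number of sites and the total weight are statistics. Let $\mathcal A$ be the algebra generated by the statistics.

\begin{lemma}\label{lem:statistics}
The \emph{density} $d(s) = \int\varphi(x,\X_\infty)\,d\mu(x)$ depends only on $s$. Every linear functional on the statistics extends to an algebra homomorphism $\mathcal A\to\R$.
\end{lemma}

\begin{proof}
M\"obius inversion gives $\varphi(x,\X) = c_0+\sum_J c(x,J)$, where $J$ runs over the connected subconfigurations of bounded size that cover $x$. Suppose $s=0$. Then $c_0=0$, and $\sum_x c(x,J)=0$ for every $J$ by induction on $|J|$. Let $v(J)$ be the number of sites covered by $J$. Let $\xi(x,y)$ be the sum of $c(x,J)/v(J)$ over the $J\subseteq\X_\infty$ covering both $x$ and $y$. The action preserves $\mu$, so the mass transport principle gives
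\[
\int\varphi\,d\mu = \int\sum_y \xi(x,y)\,d\mu(x) = \int\sum_y \xi(y,x)\,d\mu(x) = 0.
\]

Statistics are additive under disjoint unions. So the values of $j$ linearly independent statistics form a semigroup spanning $\R^j$, and no nonzero polynomial vanishes on such a semigroup. Hence linearly independent statistics are algebraically independent, which proves the second claim.
\end{proof}

\subsection{Positivity}

A function on the configurations on $[n]$ has \emph{degree} at most $e$ if it is a linear combination of the indicators $1[J\subseteq\X]$, where $J$ has at most $e$ blocks.

\begin{proposition}\label{prop:functional}
Let $e\ge1$ and $0<\epsilon<1$. For all large $n$ there is a linear functional $\mathcal E$ on the functions of degree at most $2e$ such that $\mathcal E(1)=1$, such that $\mathcal E(p^2)\ge0$ when $p$ has degree at most $e$, and whose value at the total weight is at least $(1-\epsilon)\erg(\omega)\,n$.
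\end{proposition}

\begin{proof}
\textsl{Counting tuples:} The \emph{environment} of a tuple $b$ of sites is the isomorphism type of the union of the $e$-balls around its entries, with $b$ marked. Let $c_\theta(\X)$ be the number of tuples with environment $\theta$. If $\theta$ is connected, then $c_\theta$ is a statistic with $d(c_\theta)\ge0$. If $\theta$ has components $\theta_1,\ldots,\theta_j$, then $\prod_i c_{\theta_i}$ counts the tuples whose corresponding subtuples have the environments $\theta_i$. These environments are either disjoint, or they overlap and form an environment with fewer components. By induction on $j$,
\begin{equation}\label{eq:leading}
c_\theta = \prod_{i=1}^j c_{\theta_i} + (\text{a polynomial of degree less than $j$ in statistics}).
\end{equation}

Let $l=eP$. Choose a finite configuration $\X_0$, with $n_0$ sites, that contains all the finitely many possible environments of tuples of length at most $l$. Let $\chi\colon\mathcal A\to\R$ be the homomorphism given on statistics by
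\[
\chi(s) = n\big((1-\epsilon)d(s) + \epsilon\, s(\X_0)/n_0\big).
\]
It sends the number of sites to $n$ and the total weight to at least $(1-\epsilon)\erg(\omega)\,n$. By~\eqref{eq:leading}, for large $n$ we have $\chi(c_\theta)>0$ for every environment $\theta$ of an $l$-tuple.

\medskip

\textsl{Definition of $\mathcal E$:} Let $\inj_J(\X)$ be the number of injections from the sites covered by $J$ to the sites of $\X$ that send the blocks of $J$ to blocks of $\X$. This is a sum of functions $c_\theta$, so it lies in $\mathcal A$. Let $J$ run through the isomorphism types with at most $2e$ blocks. For $n\ge2l$ the functions $\inj_J$ are linearly independent on the configurations on $[n]$, as we see by evaluating them at the $J$ in order of size. The average over the symmetric group $S_n$ of a function $p$ of degree at most $2e$ is thus a unique linear combination of the $\inj_J$. We let $\mathcal E(p)$ be the value of $\chi$ at this combination.

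\medskip

\textsl{Squares:} The matrix of the form $\mathcal E(pp')$ with respect to the indicators of degree at most $e$ is $S_n$-invariant, and so are its spectral projections. A nonzero column of such a projection is an eigenvector fixed by the pointwise stabilizer of at most $l$ sites. So it suffices to prove $\mathcal E(p^2)\ge0$ when $p$ is invariant under all permutations fixing $1,\ldots,l$.

Such a $p$ is the value at $b=(1,\ldots,l)$ of a function $p(b,\X)$ that is defined for every finite configuration $\X$ and every $l$-tuple $b$ of distinct sites. This function is a linear combination of counts of injections into $\X$ of configurations with at most $e$ blocks and $l$ marked sites, the marked sites being sent to $b$. Consider
\[
Q(\X) = \sum_b p(b,\X)^2.
\]
Sorting pairs of injections by how their images overlap shows that $Q$ is a combination of the $\inj_J$ above, with coefficients that are polynomials in the number of sites. On $[n]$ it equals $n(n-1)\cdots(n-l+1)$ times the average of $p^2$. Since $\chi$ sends the number of sites to $n$,
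\[
\chi(Q) = n(n-1)\cdots(n-l+1)\,\mathcal E(p^2).
\]

By inclusion-exclusion, a count of injections is a linear combination of counts of arbitrary block preserving maps from quotients of the source. These counts are products over the connected components of the quotient. A component with a marked site contributes a number determined by the environment of $b$, and any other component contributes a statistic. So there are $p_\theta\in\mathcal A$ with $p(b,\X)=p_\theta(\X)$ whenever $b$ has environment $\theta$. Therefore $Q=\sum_\theta c_\theta p_\theta^2$, and
\[
\chi(Q) = \sum_\theta \chi(c_\theta)\chi(p_\theta)^2 \ge 0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:values}(b)]
Apply Proposition~\ref{prop:functional} with $e=2t$. For $S\in I_{2t}$ let $p_S(\X) = 1[S\subseteq\mathrm{code}(\X)]$. This is the sum of $1[J\subseteq\X]$ over the minimal configurations $J$ with $S\subseteq\mathrm{code}(J)$. So it has degree at most $|S|$, and it is nonzero for only finitely many $S$. Put $\lambda = \sum_S \mathcal E(p_S)\,\delta_S$, where $\delta_S$ is the point measure at $S$.

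We have $\lambda(\{\emptyset\})=1$, and $\lambda\ge0$ because $p_S=p_S^2$. For a positive definite kernel $K$,
\[
\int A_tK\,d\lambda = \sum_{S,S'\in I_t} K(S,S')\,\mathcal E(p_Sp_{S'}) \ge 0,
\]
since this is the trace inner product of two positive semidefinite matrices. So $\lambda$ is feasible for $\las_t(G(m+n,L))$. Its objective value is $\mathcal E(|\mathrm{code}(\X)|) \ge (1-\epsilon)T\,\erg(\omega)\,n$, and $\epsilon$ is arbitrary.
\end{proof}

\section{Arbitrarily large gaps; Proof of Theorem~\ref{thm:gap}}\label{sec:gap}

Let $\mathcal C$ be the weak* closure of the set of stabilizer distributions of finite $F$-sets. It is compact and convex, and $\sof(\omega)=\max_{\pi\in\mathcal C}\int\omega\,d\pi$. The theorem of \cite{BCLV,BCV} states that some finitely generated free group $F$ has an invariant random subgroup outside $\mathcal C$. By the Krein--Milman theorem it then has an ergodic one, $\nu$, outside $\mathcal C$.

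\begin{lemma}\label{lem:dominate}
There are no $\pi\in\mathcal C$ and $C>0$ with $\nu\le C\pi$.
\end{lemma}

\begin{proof}
Suppose there are. The density $d\nu/d\pi$ is conjugation invariant. So by ergodicity $\nu$ is obtained by conditioning $\pi$ on an invariant Borel set $E$ of positive measure. Choose a clopen set $E'$ with $\pi(E\triangle E')<\epsilon$, and finite $F$-sets $\Omega_j$ whose stabilizer distributions tend to $\pi$. Let $\Omega_j'$ be the set of points of $\Omega_j$ with stabilizer in $E'$.

Fix $R$. Since $E$ is invariant, the proportion of $x\in\Omega_j$ with $x\in\Omega_j'$ and $B_Rx\not\subseteq\Omega_j'$ has a limit of at most $2|B_R|\epsilon$. Restrict the generators to partial injections of $\Omega_j'$, and extend these to permutations of $\Omega_j'$. This does not change $\Stab(x)\cap B_R$ when $B_Rx\subseteq\Omega_j'$. As $j\to\infty$ and then $\epsilon\to0$, the distribution of $\Stab(x)\cap B_R$ on $\Omega_j'$ therefore tends to its distribution under $\nu$. Since $R$ is arbitrary, $\nu\in\mathcal C$, a contradiction.
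\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The measures $C\pi-\mu$, with $\pi\in\mathcal C$ and $\mu\ge0$, form a weak* closed convex set. By Lemma~\ref{lem:dominate} it does not contain $\nu$. The Hahn--Banach theorem gives a continuous function $\omega$ on $\Sub(F)$ with
\[
\int\omega\,d\nu > \sup_{\pi,\mu}\Big(C\int\omega\,d\pi-\int\omega\,d\mu\Big).
\]
This forces $\omega\ge0$ and $\int\omega\,d\nu > C\max_{\pi\in\mathcal C}\int\omega\,d\pi$. The last inequality persists when we replace $\omega$ by a close uniform approximation that is locally constant with positive rational values, and when we then clear denominators. So there is a weight with $\erg(\omega)>C\,\sof(\omega)$, and Theorem~\ref{thm:values} provides $L$.
\end{proof}

\end{document}
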